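# The Value of Single-bit State Feedback for Delay: A Geometric-Mean Law on General Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slotted scheduling of $N$ queues with independent Bernoulli arrivals, on an arbitrary conflict graph, at load at most $1-\epsilon$. Schedulers are centralized, know the arrival rates, and have unrestricted memory and computation. Let $J_0$, $J_1$ and $J_\infty$ be the optimal mean sum queue lengths when the scheduler observes, respectively, nothing, the empty-nonempty status of every queue, and all queue lengths. We prove that
$$J_1\le \mathrm{polylog}(N/\epsilon)\,\sqrt{J_0\,(J_\infty+N^2)},$$
and we construct networks that attain this bound up to logarithmic factors. Two conclusions follow.

- Apart from the logarithms and the additive $N^2$, occupancy bits always recover half of the benefit of full information on a logarithmic scale. No larger fraction can be guaranteed.
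- Occupancy bits can lose a factor $N^{1/5}/\mathrm{polylog}\,N$ in delay at loads arbitrarily close to one, even when maximum weight independent sets are trivial to compute.

## I. Introduction

In a wireless network it is much cheaper to learn whether a node has packets than to learn how many it has. The MaxWeight policy of Tassiulas and Ephremides [2] uses every queue length. Natural rules that use only occupancy, such as maximum size matching, can be unstable [4]. On the three-queue path, however, occupancy suffices for optimal delay [1], [3].

Mohan, Gopalan and Kumar [1] developed a theory of such *queue nonemptiness-based* (QNB) policies. They obtained throughput-optimal policies for paths with up to nine queues and for certain clusters of cliques. They also showed that no QNB maximum size matching policy is uniformly delay optimal on paths with four or more queues. Their policies often beat MaxWeight in simulations. They closed by suggesting that exact backlogs matter little once the maximum weight independent set problem is easy, and by asking about more general graphs.

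Behind this lies a quantitative question: *how much delay does a scheduler give up by seeing only which queues are empty?* We give a bound that holds on every conflict graph and show that its exponent is optimal.

The effect of limited information has been quantified in other settings. Xu and Zhong [6] study the loss of capacity when the state is seen through a noisy channel. Gamarnik, Tsitsiklis and Zubeldia [7], and Chadaga and Modiano [8], treat load balancing with restricted messaging or probing. Mohan et al. [5] minimize delay under partial information in collocated networks. A survey is given in [9]. We know of no earlier comparison of the optimal delays under occupancy feedback and under full feedback on general conflict graphs.

### A. Our Contributions and Organization

- We prove the geometric-mean bound on every conflict graph (Theorem 1). Section III converts an arbitrary full-information policy into a mechanism that moves the queues by requested amounts. Section IV uses this mechanism to measure each queue, by driving it to zero and lifting it away before much service is wasted.
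- We prove a matching lower bound on an explicit family of networks (Theorem 2, Section V). It covers all randomized, history-dependent, rate-aware policies, and hence all QNB policies of [1].

Theorem 1 concerns information only. Its policy is centralized, needs memory and the arrival rates, and is not claimed to be efficiently computable. The longer calculations are in the Appendix.

## II. The Scheduling Problem: Models and Notation

### A. The Queue Scheduling Model

We use the model of [1]. There are $N\ge2$ queues. Let $\mathcal V\subseteq\{0,1\}^N$ be the set of *activation vectors*, i.e., the independent sets of the conflict graph. The capacity region is $\Lambda=\mathrm{conv}\,\mathcal V$.

The arrivals $A_i(t)$ are Bernoulli$(\lambda_i)$, independent across queues and slots, and $v_i=\lambda_i(1-\lambda_i)$. The occupancy bit is $\zeta_i(t)=\mathbb I_{\{Q_i(t)>0\}}$. In slot $t$ the scheduler offers service $\mathbf S(t)\in\mathcal V$, and
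$$Q_i(t+1)=Q_i(t)-S_i(t)\zeta_i(t)+A_i(t+1),\qquad \mathbf Q(0)=\mathbf 0 .$$
An offer to an empty queue is *wasted*. Throughout, $C$ denotes an absolute constant that may change from line to line.

### B. Performance Metric and Main Results

The cost of a policy is
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E\,Q_i(t),$$
which is proportional to mean delay by Little's law. Every policy may use $\boldsymbol\lambda$, the time, randomization and unlimited memory. The three classes differ only in what they observe.

- An *open-loop* policy observes nothing.
- A *single-bit* policy observes $\boldsymbol\zeta(0),\dots,\boldsymbol\zeta(t)$.
- A *full-information* policy observes $\mathbf Q(0),\dots,\mathbf Q(t)$.

The infima of $J$ over these classes are $J_0\ge J_1\ge J_\infty$.

> **Theorem 1.** For every conflict graph, every $\epsilon\in(0,1)$ and every $\boldsymbol\lambda\in(1-\epsilon)\Lambda$,
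> $$J_1\le C\log^{47}(N/\epsilon)\,\sqrt{J_0\,(J_\infty+N^2)} .$$

> **Theorem 2.** For every sufficiently large $n$ there is a conflict graph $G_n$, with $N=\Theta(n^{5/2})$ vertices and $2n+2$ maximal independent sets, with the following property. For every $0<\epsilon\le n^{-5}$ there is $\boldsymbol\lambda\in(1-\epsilon/2)\Lambda$ such that
> $$J_\infty\le \frac{C\log n}{\epsilon},\qquad J_1\ge\frac{\sqrt n}{C\epsilon\log^5 n},\qquad J_0\le\frac{Cn}{\epsilon}.$$

*Remark.* Theorem 2 gives $J_1/J_\infty\ge N^{1/5}/(C\log^6N)$. At $\epsilon=n^{-5}$ we have $N^2=O(1/\epsilon)$, so the two theorems agree up to powers of $\log n$. In particular, Theorem 1 becomes false if the square root is replaced by $J_0^{\alpha}(J_\infty+N^2)^{1-\alpha}$ for any fixed $\alpha<1/2$.

### C. Some Elementary Estimates

We use two standard facts.

1. A queue that is offered i.i.d. Bernoulli$(\mu)$ service, with $\mu>\lambda$, has long-run mean length $\lambda(1-\lambda)/(\mu-\lambda)$. Taking $\boldsymbol\mu=\boldsymbol\lambda/(1-\epsilon)$ gives $J_0\le N/\epsilon$.
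2. (Kingman's bounds [12].) Let $X_{k+1}=(X_k+\xi_k)^+$ with $X_0=0$ and i.i.d. increments of negative mean. Then $\mathbb EX_k\le\mathrm{Var}(\xi)/(2|\mathbb E\xi|)$. If $\mathbb Ee^{\eta\xi}\le1$ with $\eta>0$, then $\mathbb P(X_k>x)\le e^{-\eta x}$.

The next two lemmas are proved in Appendices A and B.

**Lemma 3.** Let $V$ be binomial with variance $\sigma^2$.

(a) If $\sigma\ge1$, then $\mathbb E|V-\mathbb EV|\ge\sigma/2$.

(b) Let $\ell$ be sufficiently large, let $\sigma\ge\ell^2$, and let $U$ be the sum of $V$ and an independent random variable. Then $\mathbb P(U\le x+\sigma/\ell)\le2\,\mathbb P(U\le x)+e^{-\ell}$ for all $x$.

**Lemma 4.** Let $\boldsymbol\lambda\in(1-\epsilon)\Lambda$. There is $\boldsymbol\delta$ with $\boldsymbol\lambda+2\boldsymbol\delta\in\Lambda$ and $\delta_i\ge\epsilon/(4N)$ such that the numbers $b_i:=v_i/\delta_i$ satisfy $\sum_ib_i\le C(J_0+N)$.

## III. Steering the Queues with a Simulated Policy

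In Sections III and IV we assume $N^2\le J_0$, since otherwise Theorem 1 follows from $J_1\le J_0$. Let $\ell$ be the least power of two above $C_0\log(N/\epsilon)$, and put
$$F=2^{\ell/64},\qquad \kappa=\ell^{34}.$$
The absolute constant $C_0$ is large enough that $F\ge(\ell N/\epsilon)^{200}$ and that $\ell$ exceeds all other absolute constants below. Time is divided into *frames* of $F$ slots. Until the final step we consider one frame and measure time from its start.

Fix a full-information policy $\pi^*$ with $J(\pi^*)\le J_\infty+1$, and denote its queues by $Q_i^*$. Choose $T_*\ge F$ such that its average cost over the first $2T_*$ slots is at most $J_\infty+2$. Let $\Theta$ be an independent uniform element of $\{0,\dots,T_*-1\}$, and put $m_i=N+T_*^{-1}\sum_{t<2T_*}\mathbb EQ^*_i(t)$. Then
$$\mathbb EQ_i^*(\Theta+t)\le m_i\quad(0\le t\le F),\qquad \sum_im_i\le2(J_\infty+N^2).\tag{1}$$

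### A. Actuators

Let $\tau\in[\kappa,F]$ be a power of two, and cut the frame into blocks of length $\tau$. A *request* $r_{i,k}$ is made at the start of block $k$. It asks that Queue $i$ be raised by $r_{i,k}$ during that block, by adjusting its service.

**Definition.** A random array $(r_{i,k})$ is *admissible* if

- $|r_{i,k}|\le\ell^{14}\sqrt{v_i\tau}$, and $r_{i,k}=0$ whenever $v_i\tau<\kappa$;
- every nonempty product of distinct entries has mean zero.

The entries need not be independent. This matters because our requests will depend on observations that couple all the queues.

**Lemma 5.** There are $\Lambda$-valued maps $\mathbf g_k$, with $\mathbf g_k$ depending only on the requests of blocks $1,\dots,k$, such that the following holds. For every admissible array, with probability at least $1-NFe^{-\ell}$,
$$\Big|\sum_{l\le k}\Big(\frac{\tau}{2\ell}(g_{i,l}-\lambda_i)+r_{i,l}\Big)\Big|\le\frac{3\kappa m_i}{\ell}\qquad\text{for all }i,k.$$

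We call $(\mathbf g_k)$ an *actuator* with block length $\tau$.

*Proof.* Simulate $\pi^*$, and cut the time after $\Theta$ into virtual blocks of $\tau'=\tau/\kappa$ slots. Let $V_{i,k}$ be the centered number of arrivals to Queue $i$ in virtual block $k$. Given the simulation, draw independent signs $\sigma_{i,k}$ with means $\frac12(\mathrm{sgn}\,V_{i,k}-\mathbb E\,\mathrm{sgn}\,V_{i,k})$.

These signs are i.i.d. and uniform, and $\mathbb E[V_{i,k}\mid\sigma]=\beta_i\sigma_{i,k}$ with $\beta_i=\frac12\mathbb E|V_{i,k}|$. By Lemma 3(a), $\beta_i\ge\frac14\sqrt{v_i\tau'}$ when $v_i\tau\ge\kappa$.

Let $f_{i,k}(\sigma)=\mathbb E[Q_i^*(\Theta+k\tau')\mid\sigma]$. Let $\mathbf G_k(\sigma)\in\Lambda$ be the conditional mean departure vector per slot in virtual block $k$. Both depend only on the signs of blocks $1,\dots,k$. Extend them multilinearly to arguments $x$ with entries in $[-1,1]$. This averages over independent signs with means $x$, so $\mathbf G_k(x)\in\Lambda$. Conservation of packets gives
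$$\tau'\sum_{l\le k}\big(G_{i,l}(x)-\lambda_i\big)=\beta_i\sum_{l\le k}x_{i,l}+f_{i,0}-f_{i,k}(x).\tag{2}$$

Put $\xi_{i,k}=-2\ell^2r_{i,k}/(\kappa\beta_i)$, with $\xi_{i,k}=0$ when $v_i\tau<\kappa$. Then $|\xi_{i,k}|\le8\ell^{16}/\sqrt\kappa\le1$. Define $\mathbf g_k=\mathbf G_k(\xi/\ell)$. By (2), the sum in the lemma equals $\frac{\kappa}{2\ell}\big(f_{i,0}-f_{i,k}(\xi/\ell)\big)$. Since $0\le f_{i,0}\le m_i$, it suffices to show that each $f=f_{i,k}$ satisfies $\mathbb P(f(\xi/\ell)>6m_i)\le e^{-\ell}$.

By (1), $\mathbb Ef(\sigma)\le m_i$. Also $0\le f\le m_i+F$, because $Q_i^*(\Theta)$ is independent of $\sigma$. Interpolation gives $\|f(\sigma)\|_{1+1/\ell}\le2m_i$.

Bonami's hypercontractive inequality [11] states that $\|f(\rho\sigma)\|_q\le\|f(\sigma)\|_p$ for multilinear $f$, whenever $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$. Hence $\|f(\sigma/\ell)\|_{\ell+1}\le2m_i$.

Finally, given $\xi$, draw independent signs $\sigma'$ with means $\xi$. By admissibility, every nonempty product of distinct entries of $\sigma'$ has mean zero, so $\sigma'$ is uniform. Since $f(\xi/\ell)=\mathbb E[f(\sigma'/\ell)\mid\xi]$, Jensen's inequality gives $\|f(\xi/\ell)\|_{\ell+1}\le2m_i$. Markov's inequality completes the proof. ∎

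### B. From Actuators to Activation Vectors

We run $\ell$ actuators in parallel, and any unused ones output $\boldsymbol\lambda$. Let $\mathbf g^{(j)}(t)$ be the output of the $j$th in slot $t$. We also allow a direct correction $u_i(t)\in[-\lambda_i/2,\delta_i]$. The fractional schedule
$$\mathbf s(t)=\tfrac12\big(\boldsymbol\lambda+2\mathbf u(t)\big)+\frac1{2\ell}\sum_{j=1}^{\ell}\mathbf g^{(j)}(t)$$
lies in $\Lambda$, by Lemma 4 and because $\Lambda$ is closed downward.

We round it by a Carathéodory argument of the kind used in [10]. Suppose the deficit $\mathbf y(t)=\sum_{t'<t}(\mathbf s(t')-\mathbf S(t'))$ lies in $N\Lambda$. Then $\mathbf y(t)+\mathbf s(t)$ is a nonnegative combination of $N+1$ activation vectors with total weight $N+1$. Let $\mathbf S(t)$ be one with weight at least 1. The new deficit again lies in $N\Lambda$.

We use the following notation for Queue $i$.

- $B_i(t)$ is the centered number of arrivals in $(0,t]$.
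- $W_i(t)$ is the number of wasted offers before time $t$.
- $Y_i(t)$ is the total of the requests executed by time $t$, each being executed linearly over its block.

Then
$$Q_i(t)=Q_i(0)+B_i(t)+Y_i(t)+Z_i(t)+W_i(t)-\sum_{t'<t}u_i(t'),\tag{3}$$
where $Z_i$ collects the actuator and rounding errors. The scheduler knows $Y_i$, $Z_i$ and $W_i$. If all request arrays are admissible, then with probability at least $1-\ell NFe^{-\ell}$,
$$|Z_i(t)|\le R_i:=4\kappa m_i\qquad\text{for all $i$ and all }t\le F.\tag{4}$$

## IV. General Conflict Graphs: A Low-Delay Single-bit Policy

A queue reveals its length only when it is empty. If it goes unobserved for $T$ slots, it wanders by about $\sqrt{vT}$. We will arrange that one observation wastes only $O(R)$ offers. The spare rate $\delta$ then pays for one observation every $R/\delta$ slots, which keeps the backlog near $\sqrt{vR/\delta}=\sqrt{Rb}$. This is the source of the geometric mean.

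To keep the waste small, the queue must rise faster than its own fluctuations, on every time scale, after it touches zero. This has to be done with requests of mean zero.

### A. The Policy

Let $\mathcal F_t$ be generated by all occupancy bits and coin tosses up to time $t$, including those of earlier frames.

**Lemma 6.** Under any single-bit policy, the arrival sequences of different queues are independent given $\mathcal F_t$. The sequence of Queue $i$ has its prior law, conditioned on producing the observed bits of Queue $i$ when the realized offers are held fixed.

*Proof.* A history of bits and coin tosses determines the offers. Its probability given the arrivals is therefore a constant times a product of indicators, one per queue, each stating that the arrivals of that queue are consistent with its bits. ∎

Call Queue $i$ *passive* if $b_i\le R_i$. A passive queue makes no requests and always has $u_i=\delta_i$.

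For each remaining *active* queue we drop the index $i$. Let $T$ be the power of two with $\ell^4Rb\le vT<2\ell^4Rb$, and set
$$w=\sqrt{vT},\qquad h=\ell^9w,\qquad H=\ell^{10}w,\qquad P=T/\ell^6,\qquad p=\ell^{-12}.$$
Since $\kappa\le R<b\le N/\epsilon$, we have
$$w\ge\ell^2R,\qquad\delta T\ge\ell^4R,\qquad vP\ge\kappa,\qquad H=\ell^{13}\sqrt{vP},\qquad T\le F.\tag{5}$$

Until the first time $t_0$ in the frame at which it is empty, an active queue behaves like a passive one. From then on, we shift $B$ so that $B(t_0)=0$ and define the *debt* $K$ by
$$Q(t)=h+B(t)+Y(t)+Z(t)+K(t).\tag{6}$$
The scheduler knows $K$. Indeed $K(t_0)=-h-Z(t_0)$, and by (3), in each slot $K$ increases by the waste and decreases by $u$. The scheduler takes $u(t)$ to be the point of $[-\lambda/2,\delta]$ nearest to $K(t)$.

The *epochs* of the queue are the intervals $[a,a+T]$ of the frame with $T\mid a$ and $a\ge t_0+T$. Write $a'=a+T/2$ and $\hat B(t)=\mathbb E[B(t)\mid\mathcal F_t]$.

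*In each epoch:*

1. **Probe.** Let $U=Q(a)+B(a')-B(a)$. Let $d$ be the least $x$ with $\mathbb P(U\le x\mid\mathcal F_a)\ge p$, truncated to $[0,2h]$. At time $a'$ toss a fair sign $\sigma$. Request $-\sigma d$ in the block $[a',a'+P]$, and $\sigma d$ in the block $[a'+P,a'+2P]$.

2. **Escape.** Let $t^*$ be the first time after $a$ at which the queue is empty, and let $\gamma(t)=\mathbb P(Q(t)=0\mid\mathcal F_{t-1})$. Set $M(t)=0$ for $t\le a$. Put
$$M(t)-M(t-1)=\mathbb I_{\{t=t^*\}}-\gamma(t)$$
if $a<t\le\min(t^*,a'+2P)$ and $\gamma(a+1)+\dots+\gamma(t)\le4p$. Otherwise the increment is zero. For every power of two $\tau\in[\kappa/v,P]$ and every block $[t,t+\tau]$ of the epoch, request
$$H\sqrt{\tau/P}\,\big(M(t)-M(t-\tau)\big).$$

3. **Reset.** In the last block $[a+T-P,a+T]$, request minus the sum of this epoch's escape requests.

4. **Recenter.** Let $\Phi$ be $B(a+T-P)-\hat B(a-P)$, truncated to $[-h/8,h/8]$. In the same last block, request
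$$\mathbb E[\Phi\mid\mathcal F_{a-P}]-\mathbb E[\Phi\mid\mathcal F_{a+T-P}].$$

All escape requests with the same $\tau$ share one actuator. For each value of $T$, the queues with that epoch length share four further actuators of block length $P$. Two are for the halves of the probe, one is for the reset, and one is for recentering. At most $5(\log_2F+1)\le\ell$ actuators are used. The construction restarts with every frame.

### B. Analysis of the Policy

All probabilities within a frame are conditional on $\mathcal F_0$.

**Lemma 7.** The request array of every actuator is admissible.

*Proof.* The size bounds follow from (5), the truncations, and $-4p\le M\le1$. For the moment condition it suffices to find, for each block, a time $t'$ with two properties. The actuator's earlier requests must be $\mathcal F_{t'}$-measurable, and products of the block's requests over distinct queues must have mean zero given $\mathcal F_{t'}$.

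For the probes, take $t'=a'-1$ and use the independence of the fresh signs.

The processes $M$ of different queues are martingales. By Lemma 6 their increments at time $t$ are independent given $\mathcal F_{t-1}$. Hence any product over distinct queues of the processes $M(\cdot)-M(t')$ is a martingale starting from zero. This handles the escape requests, with $t'=t-\tau$, and the resets, with $t'=a$.

For recentering, take $t'=a-P$ and put $\Phi_i'=\Phi_i-\mathbb E[\Phi_i\mid\mathcal F_{t'}]$. By Lemma 6,
$$\prod_i\mathbb E[\Phi'_i\mid\mathcal F_{t'+T}]=\mathbb E\Big[\prod_i\Phi_i'\;\Big|\;\mathcal F_{t'+T}\Big].$$
By Lemma 6 again, this has mean zero given $\mathcal F_{t'}$. ∎

Let $\Omega$ be the event that (4) holds and that
$$|B_i(t)-B_i(t')|\le\ell\big(\sqrt{v_i|t-t'|}+1\big)\qquad\text{for all $i$ and all }t,t'\le F.\tag{7}$$
Lemmas 5 and 7 and Bernstein's inequality give $\mathbb P(\Omega^c)\le F^{-60}$.

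Call a time $t$ *calm* if $\mathbb P(\Omega^c\mid\mathcal F_t)\le F^{-30}$. By Doob's maximal inequality, all times in the frame are calm with probability at least $1-F^{-30}$.

Call an epoch *sound* if $a$ is calm, $K(a)=0$, and $|Q(a)-h|\le h/4$ for every outcome in $\Omega$ consistent with the history up to $a$. Soundness is determined by $\mathcal F_a$. The following lemma is proved in Appendix C.

**Lemma 8.** In a sound epoch:

(a) given $\mathcal F_a$, the queue becomes empty with probability at least $p/8$;

(b) on $\Omega$, we have $Q\le CH$ throughout the epoch, and $K(a+T)=0$.

Call the frame *good* if $\Omega$ holds, all times are calm, and no queue has $\ell^{14}$ consecutive sound epochs in which it is never empty. By Lemma 8(a), the last condition fails with probability at most $NFe^{-\ell^2/8}$.

**Lemma 9.** In a good frame, every active queue satisfies $Q(t)\le CH$ for $t_0\le t\le F$.

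*Proof.* At most $2T$ slots separate $t_0$ from the first epoch, so $|B|+|Z|\le h/4$ in that period. The debt starts in $[-2h,0]$. By (6), waste occurs only while $K\le-3h/4$. Thus $K$ stays nonpositive, and it rises at rate at least $\lambda/2$ until it reaches zero. This takes at most $\lceil4h/v\rceil\le T$ slots. Hence $Q\le2h$ in this period, and the first epoch starts with $K=0$.

By Lemma 8(b), it remains to show that every epoch is sound. Suppose all epochs before time $a$ are sound. Then $K(a)=0$. Consider any outcome in $\Omega$ with the given history up to $a$.

For $t_0\le t\le a$, let $t'$ be the last time up to $t$ at which the queue was empty. Since the frame is good, $t-t'\le2\ell^{14}T$. So (7) gives $|B(t)-B(t')|\le2\ell^8w$. By (6), $B(t')$ is known at time $t$. As $t$ is calm and $|B|\le F$ always, we get $|\hat B(t)-B(t')|\le3\ell^8w$. Therefore
$$|B(t)-\hat B(t)|\le5\ell^8w .$$

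Together with (7), this shows that in each earlier epoch the truncation in step 4 is inactive on $\Omega$. By calmness, each earlier recentering request is within $1/F$ of minus the corresponding increment of $\hat B$.

The other requests of an epoch sum to zero. So, if the first epoch starts at $a_1$, then $Y(a)$ is within 1 of $\hat B(a_1-P)-\hat B(a-P)$. By (7) and calmness, $|\hat B(a_1-P)|\le C\ell w$. Now (6) and (7) give $|Q(a)-h|\le C\ell^8w\le h/4$, so the epoch starting at $a$ is sound. ∎

*Proof of Theorem 1.* Put $\bar q_i=\ell^{13}(R_i+\sqrt{R_ib_i})$. By (1) and $J_\infty\le N/\epsilon$, we have $\bar q_i\le\delta_iF^{1/3}/4$. We claim that in a good frame
$$Q_i(t)\le\bar q_i+\big(Q_i(0)-\delta_it/2\big)^++2F^{1/3}\,\mathbb I_{\{t<F^{1/3}\}}.\tag{8}$$

For $t<F^{1/3}$ this follows from $Q_i(t)\le Q_i(0)+t$. For larger $t$ there are three cases.

- If the queue has not yet been empty, then (3), (4) and (7) give $Q_i(t)\le Q_i(0)-\delta_it/2$.
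- If it is active and has been empty, Lemma 9 applies.
- If it is passive and was last empty $s$ slots ago, then
$$Q_i(t)\le1+2R_i+\ell(\sqrt{v_is}+1)-\delta_is\le1+2R_i+\ell+\ell^2b_i/4\le\bar q_i .$$

We now join the frames. Let $X_k$ be the excess of $Q_i$ over $\bar q_i$ at the start of frame $k$. Let $I_k'$ indicate the failure of (7) in that frame, and let $I_k''$ indicate the failure of any other condition of goodness. A queue grows by at most $F$ in a frame, so (8) gives
$$X_{k+1}\le\big(X_k-\delta_iF/4+2F(I_k'+I_k'')\big)^+ .$$

The $I_k'$ are independent. Each $I_k''$ is determined by the observations, and our bound on its probability holds given all earlier observations. Hence each of the two sequences is stochastically dominated by an i.i.d. Bernoulli$(F^{-20})$ sequence.

Bound $X_k$ by the sum of two recursions, with increments $2FI_k'-\delta_iF/8$ and $2FI_k''-\delta_iF/8$. Kingman's bound gives $\mathbb EX_k\le1$. By (8), the time-average mean of $Q_i$ is then at most $2\bar q_i+C$. Finally, Cauchy–Schwarz, (1), Lemma 4 and $J_\infty+N^2\le2J_0$ give
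$$\sum_i\bar q_i\le C\ell^{47}\Big(\sum_im_i+\sqrt{\textstyle\sum_im_i\sum_ib_i}\Big)\le C\ell^{47}\sqrt{J_0(J_\infty+N^2)}.\qquad∎$$

## V. Conflict Graphs on Which Single-bit Feedback Is Costly

### A. The Network

Let $k=\lceil n^{3/2}\rceil$. The vertices of $G_n$ are a set $X=\{x_1,\dots,x_n\}$, disjoint sets $Y_1,\dots,Y_n$ of size $k$, and two further vertices $c$ and $z$. Two vertices conflict unless they lie together in one of the sets
$$X,\qquad Y_i\cup\{x_i\},\qquad Y_i\cup\{c\},\qquad\{z\}.$$
These are exactly the maximal independent sets. Put $\beta=n\epsilon$, and take the rates
$$\lambda_x=\tfrac12+\beta-\epsilon,\qquad\lambda_y=2\beta-\epsilon/n,\qquad\lambda_c=n\beta,\qquad\lambda_z=\tfrac12-2n\beta-\epsilon .$$

The queues of $X$ receive most of their service jointly. Individual service to $x_i$ is economical only while the queues of $Y_i$ have packets. It can therefore come in a long burst only if all $k$ of those queues hold a large backlog.

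**Proposition 10.** We have $\boldsymbol\lambda\in(1-\epsilon/2)\Lambda$, $J_0\le Cn/\epsilon$ and $J_\infty\le C\log n/\epsilon$.

The proof is in Appendix D. Its full-information policy gives $x_i$ individual service only when its backlog exceeds a threshold of order $\beta^{-1}\log n$.

### B. Delay with Single-bit Policies

In this subsection put
$$\ell=\ln n,\qquad\Delta=\frac1{\beta\ell^3},\qquad s=\lceil(15\ell\Delta)^2\rceil,\qquad s'=\lfloor\Delta^2/\ell\rfloor .$$
Note that $s'\le s$ and $\beta s\le C\Delta/\ell$. Say that $x_i$ is *low* when its backlog is at most $\Delta$. The next result completes the proof of Theorem 2, and it allows the scheduler more than occupancy bits.

**Proposition 11.** Suppose a policy observes the backlog of each $x_i$ when it is low, and otherwise learns only that it is not low. It may observe all other queues exactly. Then its cost satisfies $J\ge\sqrt n/(C\epsilon\ell^5)$.

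*Proof.* We may assume $J\le\sqrt n/\epsilon$. We first show that the $x_i$ are rarely low, and then that a queue which is rarely low must be long.

Write $\langle\cdot\rangle$ for the limit of time-averaged expectations, along a subsequence on which all the averages below converge. A queue falls by at most one per slot, so finite cost implies $\mathbb E\mathbf Q(t)=o(t)$. Departure rates therefore equal arrival rates.

**Step 1: little service is unused.** Let $y_i$ be a queue of $Y_i$ with least average backlog. Then $\sum_i\langle Q_{y_i}\rangle\le J/k$.

Assign to each slot a maximal independent set containing the activated set. Let $M_0$ indicate that this set is $X$, and $M_i$ that it contains $Y_i$. Let $L_i$ indicate an $M_0$-slot with no departure from $x_i$. Let $K_i$ indicate an $M_i$-slot with no departure from $y_i$. With sums over $1\le i\le n$,
$$\langle M_0\rangle+\sum\langle M_i\rangle\le1-\lambda_z,\qquad\langle M_i\rangle=\lambda_y+\langle K_i\rangle,$$
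$$n\lambda_x+\lambda_c\le n\langle M_0\rangle-\sum\langle L_i\rangle+\sum\langle M_i\rangle .$$
Substituting the rates gives
$$\sum\langle L_i\rangle+(n-1)\sum\langle K_i\rangle\le(3n-1)\epsilon.\tag{9}$$

**Step 2: few queues are irregular.** Fix $t\ge s$. Call $[t-s,t+s')$ the long window and $[t,t+s')$ the short window. Call $i$ *irregular* if either of the following holds.

- The long window contains more than $\Delta$ slots of type $M_i$.
- For some $u$ in the short window, the arrivals to $x_i$ in $(t,u]$ differ from their mean by more than $\Delta$.

By Hoeffding's maximal inequality, the second event has probability at most $2e^{-2\ell}$.

In the first event, one of three quantities exceeds $\Delta/3$: the backlog $Q_{y_i}(t-s)$, the arrivals to $y_i$ in the long window, or the number of $K_i$-slots in it. The arrivals have mean $O(\Delta/\ell)$, so by a Chernoff bound they exceed $\Delta/3$ with probability at most $1/n$. By Markov's inequality and (9), the number $I$ of irregular indices satisfies
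$$\langle I\rangle\le\frac{3J}{k\Delta}+\frac{C\epsilon s}{\Delta}+C\le C\ell^3.\tag{10}$$

**Step 3: the backlogs have no sharp lower edge.** Let $U_i$ be $Q_{x_i}(t-s)$ plus the arrivals to $x_i$ in $(t-s,t]$. Put
$$\nu(r)=\#\{i:U_i\le r\},\qquad\Xi=\sup_r\big[\nu(r+5\Delta)-4\nu(r)\big].$$
Condition on the state at time $t-s$, so that the $U_i$ are independent. Lemma 3(b) gives $\mathbb P(r<U_i\le r+5\Delta)\le\mathbb P(U_i\le r)+1/n$. Since $e^{1/2}-1<1-e^{-3/2}$, it follows that
$$\mathbb E\exp\Big(\tfrac12\big(\mathbb I_{\{U_i\le r+5\Delta\}}-4\,\mathbb I_{\{U_i\le r\}}\big)\Big)\le1+\frac1n .$$

A positive supremum $\Xi$ is attained at $r=U_j-5\Delta$ for some $j$. Conditioning on $U_j$ and summing over $j$ gives $\mathbb Ee^{\Xi/2}\le1+ne^{3/2}$. Hence $\mathbb E\Xi\le C\ell$.

**Step 4: few queues are low.** For $u$ in the short window, let $r(u)$ be the number of $M_0$-slots in $[t-s,u)$ minus $\lambda_x(u-t)$. Let $r^*=\max_ur(u)$, and let $L_i[u]$ count the $L_i$-slots in $[t-s,u)$. For regular $i$,
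$$-2\Delta\le Q_{x_i}(u)-U_i+r(u)-L_i[u]\le\Delta .$$

By the left inequality, a regular $x_i$ that is low at some time in the short window has $U_i\le r^*+3\Delta$. By the right inequality at a maximizer of $r$, a regular $i$ with $U_i\le r^*-2\Delta$ has at least $\Delta$ slots of type $L_i$ in the long window.

Let $V$ be the number of queues of $X$ that are low at some time in the short window. Let $L$ be the number of $L_i$-slots in the long window, summed over $i$. Then
$$V\le I+\nu(r^*+3\Delta)\le I+4\nu(r^*-2\Delta)+\Xi\le5I+4L/\Delta+\Xi .$$
By (9), $\langle L\rangle\le6\beta s\le\Delta$. With (10) and Step 3, $\langle V\rangle\le C_1\ell^3$ for an absolute constant $C_1$.

Put $T=s'\lfloor n/(4C_1\ell^3)\rfloor$, and cover $(t-T,t]$ by short windows. On average over $i$ and $t$, the probability that $x_i$ is low at some time in $(t-T,t]$ is at most $1/4$.

**Step 5: an unobserved queue is long.** Fix $i$ and $t$. Condition on the policy's randomness and on all arrivals except those to $x_i$ in $(t-T,t]$.

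Consider two patterns of these arrivals under which $x_i$ is never low in $(t-T,t]$. By induction on time, they produce the same observations, the same actions and the same departures. So on this event $Q_{x_i}(t)$ is a fixed constant plus a Binomial$(T,\lambda_x)$ variable. For large $n$, every atom of this binomial has mass at most $1/\sqrt T$. Therefore
$$\mathbb P\big(x_i\text{ is never low in }(t-T,t],\ Q_{x_i}(t)\le\sqrt T/4\big)\le\tfrac14 .$$

Together with Step 4, this shows that $Q_{x_i}(t)>\sqrt T/4$ with average probability at least $1/2$. Hence
$$J\ge\frac{n\sqrt T}{8}\ge\frac{n^{3/2}\Delta}{C\ell^2}=\frac{\sqrt n}{C\epsilon\ell^5}.\qquad∎$$

*Remark.* Since $\Delta\to\infty$ as $\epsilon\to0$, reporting queue lengths truncated at any fixed level does not close the gap. Yet the policy in Appendix D uses only one bit from each $x_i$, namely whether its backlog exceeds the threshold. On these networks the loss comes from where the bit is placed.

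## VI. Conclusion and Future Work

For rate-aware schedulers with memory and independent Bernoulli arrivals, occupancy feedback achieves the geometric mean of the open-loop and full-information delays on every conflict graph, up to logarithms and the rounding term $N^2$. In general it achieves no more. An easy maximum weight independent set problem does not by itself make queue lengths irrelevant to delay.

Several questions remain. We have not optimized the logarithms, and we do not know whether the term $N^2$ can be reduced or whether the exponent $1/5$ can be raised. The graphs $G_n$ contain induced five-cycles, so the gap may be smaller on perfect graphs. It would also be useful to attain Theorem 1 with an efficient or decentralized policy.

## VII. Appendix

### A. Proof of Lemma 3

(a) The fourth central moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|V-\mathbb EV|\ge\sigma^3/(4\sigma^4)^{1/2}=\sigma/2$.

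(b) By conditioning, it suffices to take $U=V$. Let $V$ have success probability $\lambda$ and mean $\mu$. For $j\ge\mu-3\sigma\sqrt\ell$ in the support of $V$, we have $j(1-\lambda)\ge\sigma^2/2$. Hence
$$\frac{\mathbb P(V=j+1)}{\mathbb P(V=j)}\le1+\frac{\mu-j}{j(1-\lambda)}\le1+\frac{6\sqrt\ell}{\sigma}.$$
Since $e^{12/\sqrt\ell}\le2$, it follows that $\mathbb P(V=j)\le2\,\mathbb P(V=j-\lceil\sigma/\ell\rceil)$ for all $j\ge\mu-2\sigma\sqrt\ell$. The smaller values of $j$ have total mass at most $e^{-\ell}$, by Bernstein's inequality. Summing over $j\le x+\sigma/\ell$ proves the claim. ∎

### B. Proof of Lemma 4

Take an open-loop policy of cost at most $J_0+1$. Along a subsequence, the time averages of $\mathbb ES_i$ and $\mathbb EQ_i$ converge to limits $\mu_i$ and $q_i$. Here $\boldsymbol\mu\in\Lambda$ and $\sum_iq_i\le J_0+1$.

A backlog is at least the arrivals minus the offers over the preceding $s$ slots, and the offers are independent of the arrivals. Jensen's inequality therefore gives
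$$q_i\ge\mathbb E\big(\mathrm{Bin}(s,\lambda_i)-s\mu_i\big)^+\qquad\text{for every }s.$$
Letting $s\to\infty$ shows $\mu_i\ge\lambda_i$. If $sv_i\ge1$, Lemma 3(a) gives $q_i\ge\frac14\sqrt{sv_i}-s(\mu_i-\lambda_i)$.

For $v_i>0$, take $s=\lceil64(q_i+1)^2/v_i\rceil$. This yields $\mu_i-\lambda_i\ge v_i/(65(q_i+1))$.

Put $\delta_i=\frac14(\mu_i-\lambda_i+\epsilon/N)$. Then $b_i\le260(q_i+1)$. Moreover $\boldsymbol\lambda+2\boldsymbol\delta$ is the midpoint of $\boldsymbol\mu$ and $\boldsymbol\lambda+\epsilon\mathbf 1/N$, both of which lie in $\Lambda$. ∎

### C. Proof of Lemma 8

Condition on a history up to $a$ for which the epoch is sound.

**The probe depth.** On $\Omega$ we have $U\in[h/2,3h/2]$. Since $\mathbb P(\Omega^c)\le F^{-30}<p$, the depth $d$ is not truncated. The variable $U$ is $Q(a)$ plus an independent centered binomial with standard deviation $w/\sqrt2$. Put $\Delta=w/(4\ell)$. Lemma 3(b) and the definition of $d$ give
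$$\mathbb P(U\le d+\Delta)\le2p+e^{-\ell},\qquad\mathbb P(U\le d-\Delta)\ge(p-e^{-\ell})/2.\tag{11}$$

**The escape requests.** Write the executed escape requests as $Y^+-Y^-$. Here $Y^+$ comes from the term $\mathbb I_{\{t=t^*\}}$ in $M$, and $Y^-$ from the terms $\gamma(t)$. The latter sum to at most $4p$. Summing over $\tau$ gives
$$0\le Y^-\le14pH=14w/\ell^2,\tag{12}$$
$$Y^-(t+s)-Y^-(t)\le4pH\sum_\tau\sqrt{\tau/P}\,\min(1,s/\tau)\le CpH\sqrt{s/P}.\tag{13}$$

**Before the queue empties.** Consider an outcome in $\Omega$ and a time $t$ with $a\le t\le\min(t^*,a'+2P)$. There has been no waste, so $K(t)=0$ and $Y^+(t)=0$. Let $\chi$ be the tent function that equals 1 at $a'+P$ and vanishes outside $(a',a'+2P)$. Then
$$Q(t)=Q(a)+B(t)-B(a)-\sigma d\,\chi(t)+\eta(t),\qquad|\eta(t)|\le16w/\ell^2,\tag{14}$$
by (4), (5) and (12). The last two terms in (14) are determined by the realized offers. By (7), $|B(t)-B(a')|\le2w/\ell^2$ during the probe. Note that $18w/\ell^2<\Delta$.

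If $\sigma=1$, $U\le d-\Delta$ and $t^*>a'+P$, then (14) makes $Q(a'+P)$ negative, which is impossible. The sign $\sigma$ is independent of $U$. So by (11), the queue empties with probability at least $(p-e^{-\ell})/4-F^{-30}\ge p/8$. This proves (a).

**The cap $4p$ is not exceeded on $\Omega$.** Fix an outcome in $\Omega$ and a time $t$ as above. By Lemma 6, $\prod_{a<t'\le t}(1-\gamma(t'))$ is the probability, under the posterior at time $a$, that the queue stays nonempty in $(a,t]$ when the realized offers are held fixed.

By (14), every arrival sequence that satisfies (7), $|Q(a)-h|\le h/4$ and $U>d+\Delta$ keeps the queue nonempty under these offers. By (11) and soundness, such sequences have probability at least $1-3p$. Hence $\sum_{a<t'\le t}\gamma(t')\le-\ln(1-3p)\le4p$. In particular, if $t^*\le a'+2P$, then $M$ records the jump at $t^*$.

**The waste.** We work on $\Omega$. The debt is nonnegative throughout the epoch. Outside $[a',a'+2P]$ the probe contributes nothing to $Y$. The escape and reset together contribute at least $-14pH$, and recentering contributes at least $-h/4$. Since $Q(a)\ge3h/4$, (4) and (7) show that the queue is nonempty outside that interval.

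Suppose now that $t^*\le a'+2P$. At scale $\tau$, the request caused by the jump is fully executed by time $t^*+2\tau$. If $4\kappa/v\le s\le2P$, some scale in use lies in $(s/4,s/2]$. If $s<4\kappa/v$, then $\frac12H\sqrt{s/P}\le\ell^{13}\sqrt\kappa\le R$. In both cases,
$$Y^+(t^*+s)\ge\tfrac12H\sqrt{s/P}-R .$$

We have $Q(t^*)=K(t^*)=0$. So for $t=t^*+s\le a'+2P$, equations (4), (6), (7) and (13) give
$$Q(t)-K(t)\ge\big(\tfrac12-Cp\big)H\sqrt{s/P}-\ell(\sqrt{vs}+1)-\frac{2hs}{P}-3R\ge-4R .$$
The last step uses $\ell\sqrt{vs}=\ell^{-12}H\sqrt{s/P}$ and $2hs/P\le3\ell^{-1}H\sqrt{s/P}$.

The debt grows only when $Q=0$, so $K\le4R+1$ throughout. After the probe it falls at rate $\delta$. By (5) it reaches zero before the epoch ends. Finally, $B$, $Y$, $Z$ and $K$ each vary by at most $CH$ during the epoch, so $Q\le CH$. This proves (b). ∎

### D. Proof of Proposition 10

**An open-loop policy.** Choose the activated set independently in each slot, with these probabilities:

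| Set | $X$ | each $Y_i\cup\{x_i\}$ | each $Y_i\cup\{c\}$ | $\{z\}$ |
|---|---|---|---|---|
| Probability | $1/2$ | $\beta-\epsilon/2$ | $\beta+\epsilon/2$ | $1/2-2n\beta$ |

For queues of types $x$, $y$, $c$ and $z$, the service rate exceeds the arrival rate by $\epsilon/2$, $\epsilon/n$, $n\epsilon/2$ and $\epsilon$, respectively. Each excess is at least $\epsilon/2$ times the service rate, so $\boldsymbol\lambda\in(1-\epsilon/2)\Lambda$.

The mean backlogs are at most $1/\epsilon$, $2n^2$, $2n$ and $1/\epsilon$, respectively. Since $n^3k\le C/\epsilon$, we obtain $J_0\le Cn/\epsilon$.

**A threshold policy.** Put $\eta=\beta/4$ and $\theta=\eta^{-1}\ln(4n)$. Group the slots in pairs, and let $q_i$ be the backlog of $x_i$ at the start of a pair.

*In each pair:*

1. In the first slot, activate $X$.
2. In the second slot, activate $\{z\}$ with probability $1-4n\beta$. Otherwise choose $i$ uniformly. Activate $Y_i\cup\{x_i\}$ if $q_i>\theta$, and $Y_i\cup\{c\}$ if not.

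By Kingman's bound, $z$ and the $y$-queues together contribute at most $C/\epsilon$.

Let $\xi_i\in[-2,2]$ be the change in $q_i$ over a pair. Its mean is $2\beta-2\epsilon$ when $1\le q_i\le\theta$, and $-2\beta-2\epsilon$ when $q_i>\theta$. In the latter case $\mathbb Ee^{\eta\xi_i}\le1-2\beta\eta+4\eta^2\le1$.

The process $(q_i-\theta-2)^+$ is dominated by the reflected random walk with these latter increments. Kingman's exponential bound gives
$$\mathbb E(q_i-2\theta)^+\le Ce^{-\eta\theta}/\eta\le C/(n\beta).\tag{15}$$

Let $\psi(q)=q+\eta^{-1}e^{-\eta q}$. Then
$$\psi(q+\xi)-\psi(q)\le\xi+e^{-\eta q}(\beta-\xi).$$
Checking the cases $q_i=0$, $1\le q_i\le\theta$ and $q_i>\theta$ shows that the drift of $\psi(q_i)$ over a pair is at most $2\beta-\epsilon-4\beta\,\mathbb I_{\{q_i>\theta\}}$.

Put $W=Q_c+\sum_i\psi(q_i)$. When $Q_c>0$, the drift of $Q_c$ is $2n\beta-4\beta\,\#\{i:q_i\le\theta\}$, so the drift of $W$ is at most $-n\epsilon$. When $Q_c=0$, the drift of $W$ is at most $4n\beta-n\epsilon$, and $(W-3n\theta)^+\le\sum_i(q_i-2\theta)^+$.

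Given the state and the choice made in the second slot, the increments of the $n+1$ terms of $W$ are independent and bounded. All but at most two have mean $O(\beta)$. The increment of $W$ therefore has second moment at most $Cn$.

Consequently, by (15), the expected change of $\big((W-3n\theta)^+\big)^2$ over a pair is at most
$$-2n\epsilon\,\mathbb E(W-3n\theta)^++8n\beta\sum_i\mathbb E(q_i-2\theta)^++Cn\le-2n\epsilon\,\mathbb E(W-3n\theta)^++Cn .$$
Telescoping bounds the time average of $\mathbb EW$ by $3n\theta+C/\epsilon\le C\log n/\epsilon$. Since $W\ge Q_c+\sum_iq_i$, we obtain $J_\infty\le C\log n/\epsilon$. ∎
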